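# Pay-as-Bid Procurement with Coarse Beliefs and the Rank of a Scoring Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feffer (2024) shows that equilibrium bids in a two-seller first-score auction depend either on two moments of the type distribution or on no finite number of them. The first case occurs exactly when the auction replicates the second-score auction. I determine how far this dichotomy extends when the buyer may use any pay-as-bid mechanism. I keep the two-seller model, consider scoring rules with analytic indirect profits and interior optimal qualities, and require the second-score winner and interim profits at every positive density. The least number of moments per type then equals the *rank* of the rule, the dimension of the space spanned by its indirect profit functions and the constants. Every integer from two upward occurs, and quality discount rules have infinite rank. If the buyer must award the contract after every pair of messages, the dichotomy returns: rules of rank above two cannot be replicated, even by sellers who know the distribution. If she may cancel and densities are within a factor $\lambda\ge2$ of uniform, $O(\log\lambda)$ moments replicate any rule in the class exactly.

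## 1 Introduction

How much market research does a procurement auction demand of its bidders? Feffer (2024) proposes to count it in moments. Each seller chooses finitely many population means, learns their values, and bids. In a *coarse beliefs equilibrium* (CBE), his bid is optimal at every type distribution consistent with what he learned. For two-seller first-score auctions that meet his regularity conditions, Feffer finds only two possibilities. If break-even effort is affine in fixed cost, two moments suffice and the auction has the same interim outcomes as the second-score auction. Otherwise no finite number suffices.

A buyer whose scoring rule fails this test may not wish to give up the rule, since it expresses how she trades price against quality. She may also be required to sign the contract that the winner proposed, which excludes the second-score auction. However, she can still ask for more than a price and a quality, and use the answers to choose the winner. This paper asks how much such a redesign can achieve.

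**Results.** I study two sellers with i.i.d. types. The scoring rule has analytic indirect profits and interior optimal qualities. A mechanism is *pay-as-bid* if the winner supplies the contract he proposed and the loser pays and receives nothing. It *replicates* the rule if, at every type distribution, it selects the second-score winner and gives each type his second-score profit.

Let $V(s,m)$ be the most that a seller with marginal cost $m$ can earn, before fixed costs, from a contract with score $s$. The *rank* $D$ of the rule is the dimension of the span of the constants and the functions $V(\cdot,m)$. Theorem 1 states that the least number of moments with which a pay-as-bid mechanism can replicate the rule, over all positive densities, is exactly $D$. Feffer's test is the case $D=2$. Adding base quality points to the price-quality ratio gives $D=3$, and every larger integer also occurs. Quality discount rules have $D=\infty$, so their failure extends from the first-score auction to every pay-as-bid attempt at replication.

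The lower bound does not come from the difficulty of computing one's own contract, which takes at most three moments under every rule considered. The remaining moments are needed to keep the rival honest. A seller does not know his rival's marginal cost, so he must be able to recognize an inflated price at each possible marginal cost.

Two further theorems locate the limits of this result. Theorem 2 shows that if the buyer can never cancel, only rules of rank two can be replicated, however much the sellers know. Thus Feffer's dividing line holds for all pay-as-bid mechanisms with mandatory awards. Theorem 3 shows that when she can cancel, infinite rank is an obstacle only because densities can be arbitrarily uneven. On densities within a factor $\lambda$ of uniform, $O(\log\lambda)$ moments support an exact equilibrium with exactly the second-score outcome.

**Related literature.** The closest work is Feffer (2024), from which I take the environment, the solution concept and the term informational precision. His impossibility proof differentiates first-score bids with respect to the distribution. Mine allows arbitrary messages and discontinuous strategies, and instead constructs a profitable deviation. Feffer and Tokarski (2026) compare procurement formats under a different criterion, strategic analogy.

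Che (1993) and Asker and Cantillon (2008) establish equivalence between auction formats for quasilinear rules. Hanazono, Nakabayashi and Tsuruoka (2013) and Hanazono et al. (2016) study general rules through indirect profit as a function of the score, as I do. Hanazono et al. (2025) compare first- and second-score auctions under ratio rules. My notion of rank is modeled on that of Gorman (1981), who asks when aggregate demand depends on finitely many moments of the income distribution.

The idea that an uninformed designer can have informed agents check one another goes back to Maskin (1999), and Caillaud and Robert (2005) apply it to auctions. With two agents, the designer cannot tell who caused a disagreement. This difficulty, central to Moore and Repullo (1990) and Dutta and Sen (1991), drives Theorem 2. In those papers the agents know the state being reported. Here they hold different finite summaries of it. Mount and Reiter (1974), Reichelstein (1984), and Fadel and Segal (2009) measure the communication that a mechanism needs, and the last two show that incentives can increase it. I count what agents must learn, and leave their messages unrestricted.

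## 2 Model

### 2.1 Participants

Two sellers have types $\theta=(m,f)\in\Theta=[\underline m,\bar m]\times[\underline f,\bar f]\subset\mathbb R^2_{++}$. Quality $q\in[0,1]$ costs $mq^\eta+f$, where $\eta\ge1$. I describe a contract by its price $p\ge0$ and its *effort* $e=q^\eta$, so the winner earns $p-me-f$. Types are i.i.d. with density $g\in\mathcal G$, the set of strictly positive densities on $\Theta$.

I write $\langle\zeta,g\rangle=\int_\Theta\zeta g$. The uniform density on a set $A$ is $u_A$, and $u=u_\Theta$.

### 2.2 The Designer

The buyer has a smooth scoring rule $\Phi(p,q)$, strictly decreasing in price and strictly increasing in quality. Define indirect profit and the break-even score by
$$V(s,m)=\max\{p-mq^\eta:\Phi(p,q)\ge s\},\qquad z(\theta)=\max_q\Phi(mq^\eta+f,q).$$
Then $V$ is convex in $m$, and $V(z(\theta),m)=f$. Let $Z=[\underline z,\bar z]$ be the range of $z$. The following assumption is maintained throughout, in place of Feffer's regularity conditions.

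**Assumption 1 (Regularity).** On a neighborhood of $Z\times[\underline m,\bar m]$, the maximum defining $V$ is attained, $V$ is real-analytic, $V_s<0$, and $-1<V_m<0$.

By the envelope theorem, $-V_m$ is the optimal effort. The last condition therefore says that optimal quality is interior.

**Definition 1.** Let $\mathcal V$ be the span, as functions on $Z$, of the constant $1$ and the functions $V(\cdot,m)$ for $m\in[\underline m,\bar m]$. The **rank** of $\Phi$ is $D=\dim\mathcal V\in\{2,3,\dots,\infty\}$.

**Definition 2.** A **pay-as-bid mechanism** gives each seller a measurable space of messages, each of which includes a proposed contract. It specifies measurable award probabilities $x_1(a_1,a_2)$ and $x_2(a_1,a_2)$ with $x_1+x_2\le1$. The winner supplies his proposed contract, and there are no other transfers. Awards are **mandatory** if $x_1+x_2=1$ at every pair of messages.

The mechanism may depend on $\Phi$ and on the cost model, but not on $g$.

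### 2.3 Solution Concept

A strategy $\sigma_i(\theta,g)$ selects a message and is measurable in $\theta$. A pair of strategies is an *equilibrium* if, at each $g$, every type's message is a best response to $\sigma_{-i}(\cdot,g)$ when the rival's type has density $g$.

**Definition 3.** An equilibrium is a **$k$-moment CBE** if
$$\sigma_i(\theta,g)=\varphi_{i,\theta}\big(\langle\zeta^1_{i,\theta},g\rangle,\dots,\langle\zeta^k_{i,\theta},g\rangle\big)$$
for some functions $\varphi_{i,\theta}$ and bounded measurable functions $\zeta^l_{i,\theta}$ on $\Theta$, where $\langle\zeta^l_{i,\theta},g\rangle$ is measurable in $\theta$ for each $g$.

This is the reduced form that Feffer (2024, Theorem 3) derives from a game of information acquisition. The moments may vary with the seller and his type.

Given $g$, let $G$ be the distribution function of $z(\theta)$. It is continuous and strictly increasing on $Z$. In the second-score auction, the seller with the higher break-even score wins and must match his rival's break-even score. Type $\theta=(m,f)$ therefore earns
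$$U(\theta,g)=\langle\xi_\theta,g\rangle,\qquad\text{where }\xi_\theta(\tau)=\big(V(z(\tau),m)-f\big)_+.$$

**Definition 4.** An equilibrium **replicates** $\Phi$ if, at every $g$, two conditions hold:

1. at every pair of types with different break-even scores, the type with the higher score wins with probability one;
2. every type $\theta$ earns $U(\theta,g)$ in expectation.

The **informational precision** of $\Phi$ is the least $k$ such that some pay-as-bid mechanism has a $k$-moment CBE that replicates $\Phi$. It is infinite if there is no such $k$.

## 3 Characterization

**Theorem 1.** *Under Assumption 1, the informational precision of a scoring rule equals its rank.*

Section 3.1 constructs a mechanism that uses $D$ moments. Section 3.2 shows that no mechanism uses fewer. Section 3.3 computes the rank of specific rules. Proofs are in the appendix.

### 3.1 Bidding Schedules

For $z>\underline z$, define
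$$\psi_z(m)=\frac1{G(z)}\int_{\underline z}^zV(s,m)\,dG(s),$$
and let $\psi_{\underline z}=V(\underline z,\cdot)$. This is the average indirect profit from matching a rival whose break-even score is below $z$. It depends on $g$, is continuous and strictly decreasing in $z$, and is convex in $m$.

The *average contract* of type $\theta=(m,f)$ is
$$e^*=-\psi_{z(\theta)}'(m),\qquad p^*=\psi_{z(\theta)}(m)+me^*.$$
It is the mean of his second-score contracts, conditional on winning. By convexity,
$$p^*-\tilde me^*\le\psi_{z(\theta)}(\tilde m)\quad\text{for all }\tilde m\in[\underline m,\bar m],\text{ with equality at }\tilde m=m.\tag{1}$$

**Lemma 1.** *In any equilibrium that replicates $\Phi$, every type in the interior of $\Theta$ proposes his average contract.*

The average contract depends on three moments: the integrals of $1$, $V(\cdot,m)$ and $V_m(\cdot,m)$ over weaker rivals. The design problem is to stop a seller from asking for more. The next lemma gives a sufficient restraint.

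**Lemma 2.** *Suppose that type $\theta=(m,f)$ proposes $(p,e)$ and can win only against rivals whose break-even score $z'$ satisfies $p-me\le\psi_{z'}(m)$. Then he earns at most $U(\theta,g)$.*

**Definition 5.** The **schedule auction** is defined as follows:

1. Each seller submits a *schedule* $\psi=\int V(s,\cdot)\,d\nu(s)$, where $\nu$ is a probability measure on $Z$.
2. He also proposes a contract with $p-me\le\psi(m)$ for all $m\in[\underline m,\bar m]$.
3. He wins if his schedule is strictly below his rival's at every $m$. If neither schedule is, the buyer cancels.

A schedule is a cap on the margin that a seller may claim at each marginal cost. When $\nu$ is a point mass, submitting a schedule amounts to bidding a score.

**Proposition 1.** *In the schedule auction, it is an equilibrium for each type $\theta$ to submit $\psi_{z(\theta)}$ and his average contract. This equilibrium replicates $\Phi$. If $D<\infty$, it is a $D$-moment CBE.*

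Equilibrium schedules never cross, so the buyer cancels with probability zero.

### 3.2 Checking a Rival with Finite Moments

**Proposition 2.** *If a pay-as-bid mechanism has a $k$-moment CBE that replicates $\Phi$, then $k\ge D$.*

To see the idea, suppose that most of the population lies near a single type $\theta_0$. A seller who is slightly stronger than $\theta_0$ owes nearly all of his rent to the few weak types. He would like to act as though those types were weaker still. If the moments of $\theta_0$ cannot refute this claim, the resulting pair of messages also arises in honest play at some other distribution. The mechanism must then award him the contract. Hence $\theta_0$ must be able to check the rent of every marginal cost at his own score.

The difficulty is that densities have no atoms, and types near $\theta_0$ may all choose different moments. For example, if they learn $\zeta+t\zeta'$ for varying $t$, then almost all of them can refute a false report of the pair $(\zeta,\zeta')$. The proof first collects all shared information of this kind in one finite-dimensional space. It then finds a deviation that agrees with the truth on that space, together with a separate honest explanation for each nearby rival.

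### 3.3 Computing the Rank

**Proposition 3.** *Among rules that satisfy Assumption 1:*

*(a) $D=2$ if and only if, for each $m$, the effort in a type's break-even contract is affine in $f$.*

*(b) The ratio rule with base points, $\Phi=-p/(q_0+q)$ with $q_0>0$, has $D=3$.*

*(c) The quality discount rule $\Phi=-p(\bar Q-q)$, with $\bar Q>1$, has $D=\infty$.*

*(d) When $\Theta=[1,2]^2$ and $\eta=2$, every integer $n\ge2$ is the rank of some rule.*

Parts (b) and (c) are not vacuous. Assumption 1 holds in (b) if $\eta>1$ and $\bar f<\eta q_0\underline m$. It holds in (c) if, for example, $\eta=\bar Q=2$ and $2\bar f<\underline m$.

The rules in (b) and (c) both fail Feffer's test, so the first-score auction does not distinguish them. Theorem 1 does. The first can be replicated with one additional moment, while the second cannot be replicated with any finite number.

## 4 Cancellation and Concentration

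The upper bound in Theorem 1 uses the buyer's right to cancel, and the lower bound uses highly concentrated densities. This section shows that neither can be dropped.

### 4.1 Mandatory Awards

**Theorem 2.** *Suppose Assumption 1 holds. If $D=2$, the first-score auction has a $2$-moment CBE that replicates $\Phi$. If $D>2$, no pay-as-bid mechanism with mandatory awards has an equilibrium that replicates $\Phi$, even if strategies depend on $g$ arbitrarily.*

The first statement is Feffer's positive result, restated under Assumption 1. For the second, I construct two distributions such that the typical seller in each would earn less in the other. If one seller acts on the first distribution and the other acts on the second, incentive compatibility requires each to win less than half of the time.

### 4.2 Bounded Densities

For $\lambda\ge2$, let $\mathcal G_\lambda=\{g\in\mathcal G:u/\lambda\le g\le\lambda u\}$. Definitions 3 and 4 apply with $\mathcal G_\lambda$ in place of $\mathcal G$.

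**Theorem 3.** *Under Assumption 1, there are a pay-as-bid mechanism and a constant $C$, depending only on $V$ and $\Theta$, with the following property. For every $\lambda\ge2$, the mechanism has a CBE on $\mathcal G_\lambda$ that replicates $\Phi$ and uses at most $C\log\lambda$ moments.*

Equilibrium and replication are exact here, even when $D=\infty$. Each seller learns an approximation to his schedule that is especially accurate near his own marginal cost, and gives his rival the benefit of the doubt. A small overcharge escapes most rivals, but those with nearby types detect it. The density bounds ensure that there are enough of them to make it unprofitable.

## 5 Discussion

**Asymmetric sellers.** The construction extends to types drawn independently from different unknown densities $g_1,g_2\in\mathcal G$. Let seller $i$ propose his average contract computed from $g_j$, and submit $\psi_{z(\theta_i)}$ computed from $g_i$ as a standard for his rival. A seller *qualifies* if $p-me$ lies strictly below his rival's standard at every $m$, and he wins if he alone qualifies. By (1) and the monotonicity of $\psi_z$, he qualifies exactly when his break-even score is higher. Lemma 2 rules out deviations. Thus $2D$ moments suffice. In particular, under a quasilinear rule satisfying Assumption 1, four moments let a pay-as-bid mechanism always select the seller who offers more surplus.

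**Number of participants.** With $N$ sellers, award the contract to a schedule that lies below all the others. Proposition 1 then holds with $G^{N-1}$ in place of $G$. The $D$ moments now refer to the strongest rival, as in Feffer's discussion of this case. I have proved Proposition 2 and Theorems 2 and 3 only for two sellers.

**Limitations.** The constructions establish that a CBE exists, and the mechanisms may have other equilibria. The impossibility results concern exact replication of both the winner and the interim profits. I do not know whether the logarithmic bound in Theorem 3 is the best possible.

## A Proofs from Section 3.1

**Proof of Lemma 1.** Let an interior type $\theta=(m,f)$ with break-even score $z$ propose $(p,e)$. He wins with probability $G(z)>0$. Every type $\tilde\theta$ can send the same message, so
$$G(z)(p-\tilde me-\tilde f)\le U(\tilde\theta,g),$$
with equality at $\tilde\theta=\theta$. The equality gives $p-me=\psi_z(m)$. Since $G$ has no atoms, $U$ has partial derivative $\int_{\underline z}^zV_m(s,m)\,dG(s)$ in marginal cost at $\theta$. The two sides must have the same derivative there, so $e=-\psi_z'(m)$. ∎

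**Proof of Lemma 2.** If he cannot win, or if $p-me\le f$, there is nothing to prove. Otherwise, the scores satisfying the condition form an interval $[\underline z,\hat z]$. His profit is then at most
$$G(\hat z)\big(\psi_{\hat z}(m)-f\big)=\int_{\underline z}^{\hat z}\big(V(s,m)-f\big)\,dG(s)\le U(\theta,g).\qquad∎$$

**Proof of Proposition 1.** The proposed message is feasible by (1), since $0<e^*<1$ and $p^*\ge f+me^*>0$. Schedules are strictly decreasing in $z$, so the higher break-even score wins. A type with score $z$ earns $G(z)(\psi_z(m)-f)=U(\theta,g)$. Any message that beats a rival with score $z'$ has $p-me<\psi_{z'}(m)$, so no deviation is profitable by Lemma 2.

If $w_1,\dots,w_D$ is a basis of $\mathcal V$, the $D$ moments $\int_{\underline z}^zw_l\,dG$ determine $G(z)$ and the whole function $\psi_z$. They therefore determine the message. ∎

## B Proofs from Section 3.2

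For $w\in\mathcal V$ and $s\in(\underline z,\bar z)$, define the bounded function
$$w|_s(\tau)=w(z(\tau))\,\mathbb I_{z(\tau)<s},$$
and let $W_s=\{w|_s:w\in\mathcal V\}$. Orthogonality and linear independence refer to $L^2(\Theta)$. I begin with two consequences of analyticity.

**Lemma 3.** *(a) If a finite-dimensional subspace $\mathcal V_0\subset\mathcal V$ contains $1$ and $V(\cdot,m)$ for all $m$ in an open interval, then $\mathcal V_0=\mathcal V$.*

*(b) The map $w\mapsto w|_s$ is injective. A finite-dimensional subspace of $L^2(\Theta)$ meets $W_s$ nontrivially for only finitely many $s$.*

*Proof.* (a) Choose points $s_l$ and a basis $w_l$ of $\mathcal V_0$ such that $w=\sum_lw(s_l)w_l$ for all $w\in\mathcal V_0$. The identity $V(s,m)=\sum_lV(s_l,m)w_l(s)$ holds on an interval of $m$. By analyticity it holds for every $m$.

(b) Take nonzero $w_1,\dots,w_n\in\mathcal V$ and $s_1<\dots<s_n$. In a nontrivial linear relation among the $w_l|_{s_l}$, the last $w_l$ with a nonzero coefficient would vanish on an interval of scores. This is impossible for a nonzero analytic function. So the $w_l|_{s_l}$ are linearly independent, which gives both claims. ∎

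**Proof of Proposition 2.** Let $S_\theta$ be the span of $1$ and the moment functions of seller 1's type $\theta$. Define $T_\theta$ in the same way for seller 2. Since $\mathcal G$ spans $L^1(\Theta)$, each map $\theta\mapsto\zeta^l_{i,\theta}$ is weakly measurable into the separable space $L^2(\Theta)$, and hence measurable. Sets defined below by linear independence are then measurable, as one sees from Gram determinants.

*Step 1: Removing shared information.* Consider pairs $(A,P)$ such that:

- $A\subset\operatorname{int}\Theta$ has positive measure;
- $P$ is a finite-dimensional space of bounded functions containing $1$;
- the quotient $(T_{\theta'}+P)/P$ has the same dimension $j$ for all $\theta'\in A$.

Such pairs exist, and $j\le k$. Choose one with $j$ minimal. After shrinking $A$ and relabeling, we may assume that seller 2's first $j$ moment functions, $\zeta_{\theta'}=(\zeta^1_{\theta'},\dots,\zeta^j_{\theta'})$, form a basis of this quotient for all $\theta'\in A$.

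Fix any $\theta$. For almost every $\theta'\in A$, the functions $\zeta_{\theta'}$ remain independent modulo $P+S_\theta$. Otherwise, replacing $P$ by $P+S_\theta$ and shrinking $A$ would lower $j$.

We can therefore choose $\theta_0=(m_0,f_0)\in A$, with $z_0=z(\theta_0)$, such that:

(i) for almost every $\theta$, the functions $\zeta_{\theta_0}$ are independent modulo $P+S_\theta$;

(ii) every neighborhood of $(\theta_0,\zeta_{\theta_0})$ in $\Theta\times L^2(\Theta)^j$ contains $(\theta',\zeta_{\theta'})$ for a set of $\theta'\in A$ of positive measure;

(iii) $W_{z_0}\cap P=\{0\}$.

Indeed, each property holds for almost every $\theta_0\in A$. For (i), use Fubini's theorem. For (ii), a finite Borel measure on a separable metric space is concentrated on its support. For (iii), use Lemma 3(b) and the fact that level sets of $z$ are null.

*Step 2: $1|_{z_0}\in T_{\theta_0}$.* Let $h$ be the residual of $1|_{z_0}$ after orthogonal projection onto $T_{\theta_0}$. It is bounded and integrates to zero. If $g$ is bounded away from zero and $t$ is small, then $g+th\in\mathcal G$, and seller 2's type $\theta_0$ sends the same message at $g$ and $g+th$. By Lemma 1, the ratio
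$$\psi_{z_0}(m_0)=\frac{\langle V(\cdot,m_0)|_{z_0},g\rangle}{\langle1|_{z_0},g\rangle}$$
is the same at both densities. Hence $\langle V(\cdot,m_0)|_{z_0},h\rangle=\psi_{z_0}(m_0)\|h\|_2^2$. The left side does not depend on $g$. The ratio does, because $V_s<0$. Thus $h=0$.

*Step 3: Checking the rival's rent.* For $m$ near $m_0$, the type $\theta_m=(m,V(z_0,m))$ is interior and has break-even score $z_0$. I claim that
$$\xi_{\theta_m}=\big(V(\cdot,m)-V(z_0,m)\big)\big|_{z_0}\in T_{\theta_0}+P.\tag{2}$$

Suppose not. Rescaling the residual of $\xi_{\theta_m}$ after projection gives a function $h$ with
$$h\perp T_{\theta_0}+P,\qquad|h|\le u/2,\qquad\langle\xi_{\theta_m},h\rangle>0.$$
Now $\xi_{\theta_m}(\theta_0)=0$, and $\xi_\theta$ is continuous in $\theta$ in the supremum norm. We can therefore choose a type $\theta$ near $\theta_m$ for which the independence in (i) holds, and a number $\delta$, such that
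$$z(\theta)>z_0,\qquad\xi_\theta(\theta_0)<\delta<\langle\xi_\theta,h\rangle.$$

By that independence, there are bounded functions $b_1,\dots,b_j\perp P+S_\theta$ for which $(\langle\zeta^l_{\theta_0},b_n\rangle)_{l,n}$ is the identity matrix. When $\zeta_{\theta'}$ is close to $\zeta_{\theta_0}$, the matrix $(\langle\zeta^l_{\theta'},b_n\rangle)_{l,n}$ is close to the identity, and the numbers $\langle\zeta^l_{\theta'},h\rangle$ are close to zero. Subtracting a small combination of the $b_n$ from $h$ thus gives a function $h_{\theta'}$ with
$$h_{\theta'}\perp T_{\theta'}+P,\qquad h_{\theta'}-h\perp S_\theta,\qquad|h_{\theta'}|<u.\tag{3}$$
By (ii), there is a set $A'\subset A$ of positive measure on which (3) holds, $z(\theta')<z(\theta)$, and $\xi_\theta(\theta')<\delta$.

For $\varepsilon\in(0,1)$ and $\theta'\in A'$, define
$$g=(1-\varepsilon)u_{A'}+\varepsilon u,\qquad\tilde g=g+\varepsilon h,\qquad g_{\theta'}=g+\varepsilon h_{\theta'}.$$
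All three belong to $\mathcal G$. By (3),
$$\sigma_1(\theta,\tilde g)=\sigma_1(\theta,g_{\theta'}),\qquad\sigma_2(\theta',g)=\sigma_2(\theta',g_{\theta'}).$$
Replication at $g_{\theta'}$ implies that the message $\sigma_1(\theta,\tilde g)$ beats $\sigma_2(\theta',g)$ with probability one.

Let the true density be $g$, and let type $\theta$ deviate to $\sigma_1(\theta,\tilde g)$. He wins with probability at least $1-\varepsilon$. His profit upon winning is at least $U(\theta,\tilde g)$, because the same contract earns that much in expectation at $\tilde g$. Equilibrium therefore requires
$$(1-\varepsilon)\big(U(\theta,g)+\varepsilon\langle\xi_\theta,h\rangle\big)\le U(\theta,g).$$
Rearranging gives
$$(1-\varepsilon)\langle\xi_\theta,h\rangle\le U(\theta,g)\le\delta+\varepsilon\|\xi_\theta\|_\infty.$$
This fails for small $\varepsilon$, which proves (2).

*Step 4: Counting.* The space $\mathcal V_0=\{w\in\mathcal V:w|_{z_0}\in T_{\theta_0}+P\}$ is finite-dimensional by Lemma 3(b). By Steps 2 and 3, it contains $1$ and $V(\cdot,m)$ for all $m$ near $m_0$. Lemma 3(a) gives $\mathcal V_0=\mathcal V$, so $W_{z_0}\subset T_{\theta_0}+P$. By (iii),
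$$D=\dim W_{z_0}\le\dim\big((T_{\theta_0}+P)/P\big)=j\le k.\qquad∎$$

Propositions 1 and 2 together prove Theorem 1.

## C Proofs from Section 3.3

**Proof of Proposition 3.** (a) Break-even effort is $-V_m(z(\theta),m)$. If $D=2$, then $V(s,m)=A(m)w(s)+B(m)$ with $A(m)\neq0$. So $V_m$ is affine in $V$, which equals $f$ at the break-even score.

Conversely, suppose that break-even effort is affine in $f$. For each $m$, the identity $V_m=a(m)V+b(m)$ then holds on an interval of scores, and hence on $Z$. Differentiating in $s$ gives $\partial_m\log|V_s|=a(m)$. Thus $V_s$ is a function of $s$ times a function of $m$, and $D=2$.

In (b) and (c), write $b=-s>0$. If $\eta=1$, an endpoint quality is optimal under either rule, so Assumption 1 implies $\eta>1$.

(b) We have $V=\max_q\{b(q_0+q)-mq^\eta\}$. With $\gamma=\eta/(\eta-1)$, the interior solution gives
$$V=q_0b+(\eta-1)\eta^{-\gamma}m^{1-\gamma}b^\gamma.$$
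Thus $\mathcal V$ has basis $1,b,b^\gamma$.

(c) We have $V=\max_q\{b/(\bar Q-q)-mq^\eta\}$. The optimal quality depends only on $t=\log(b/m)$, is analytic, and satisfies $\exp(t)=\eta q^{\eta-1}(\bar Q-q)^2$. Put $Y(t)=\bar Q/(\bar Q-q)$, which equals $\bar Q\,\partial V/\partial b$ by the envelope theorem. Then $Y$ is nonconstant, and differentiating the first-order condition gives
$$(\eta+1-2Y)Y'=Y(Y-1).\tag{4}$$

Suppose that $D<\infty$. The functions $b\mapsto Y(\log b-\log m)$ lie in a finite-dimensional space, and so do their derivatives of all orders in $\log m$. Hence, on an interval, $Y$ solves a linear differential equation with constant coefficients. It therefore extends to an entire function, which satisfies (4) on $\mathbb C$.

At a zero of order $n$ of either $Y$ or $Y-1$, the right side of (4) vanishes to order $n$. The left side vanishes to order exactly $n-1$, because $\eta>1$. So $Y$ omits both $0$ and $1$. This contradicts Picard's theorem that a nonconstant entire function omits at most one value.

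(d) I perturb the quasilinear rule $q-p$. Let $\chi$ be smooth, compactly supported in $\mathbb R\times(1/2,\infty)$, and equal to one on $J=[-3,0]\times[3/4,3]$. Define
$$V^\varepsilon(s,m)=-s+\frac1{4m}+\varepsilon\chi(s,m)\sum_{l=2}^{n-1}(sm)^l,\qquad\Pi(s,q)=\inf_{m>0}\{V^\varepsilon(s,m)+mq^2\}.$$
For small $\varepsilon>0$, we have $V^\varepsilon_{mm}>0$ and $V^\varepsilon_s\le-1/2$ everywhere. For $q>0$ the minimizer is unique and smooth, and $\Pi=q-s$ for $q$ near zero. Hence $\Pi$ is smooth, with $\Pi_q>0$ and $\Pi_s\le-1/2$. The equation $\Pi(\Phi(p,q),q)=p$ thus defines a scoring rule.

By construction, $\Pi(s,q)-mq^2\le V^\varepsilon(s,m)$, with equality at $q^2=-V^\varepsilon_m(s,m)$. On $J$, this quality is close to $1/(2m)\in(0,1)$, and its price is close to $1/(2m)-s>0$. So $V=V^\varepsilon$ on $J$. The interval $Z$ is close to $[-15/8,-3/4]$, so Assumption 1 holds. Since $1,m^2,\dots,m^{n-1}$ are linearly independent, $\mathcal V$ is the space of polynomials in $s$ of degree less than $n$. ∎

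## D Proofs from Section 4

**Proof of Theorem 2.** If $D=2$, write $V=A(m)w(s)+B(m)$ with $w$ strictly monotone. Then $\psi_z=V(s^*(z),\cdot)$, where $w(s^*(z))$ is the mean of $w$ conditional on a break-even score below $z$. This mean is a ratio of two moments, and $s^*$ is strictly increasing. Let each type bid his best contract with score $s^*(z(\theta))$. He earns $U(\theta,g)$, and Lemma 2 rules out deviations.

Now let $D>2$, and suppose that an equilibrium replicates $\Phi$. Fix the break-even score $z_0$ of an interior type. By Lemma 3, there are interior types $\theta^1,\theta^2$ with this score for which $\xi_1=\xi_{\theta^1}$ and $\xi_2=\xi_{\theta^2}$ are linearly independent. Both functions vanish where $z>z_0$, so $1,\xi_1,\xi_2$ are independent. Choose $h$ with
$$\langle1,h\rangle=0,\qquad|h|<u,\qquad\langle\xi_1,h\rangle>0>\langle\xi_2,h\rangle.$$
There is $\rho<1$ such that
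$$\langle\xi_1,u\rangle<\rho\langle\xi_1,u+h\rangle,\qquad\langle\xi_2,u+h\rangle<\rho\langle\xi_2,u\rangle.$$

Fix $0<\varepsilon<(1-\rho)/2$. Let $A_i$ be a small ball around $\theta^i$, and put
$$g^1=(1-\varepsilon)u_{A_1}+\varepsilon(u+h),\qquad g^2=(1-\varepsilon)u_{A_2}+\varepsilon u.$$
As the balls shrink, $\xi_\theta(\tau)\to0$ uniformly over $\theta,\tau\in A_1\cup A_2$, and $\xi_\theta\to\xi_i$ uniformly over $\theta\in A_i$. For small enough balls and $\{i,j\}=\{1,2\}$, it follows that
$$U(\theta,g^j)\le\rho\,U(\theta,g^i)\quad\text{for all }\theta\in A_i.$$

Consider the experiment in which each seller $i$ independently draws a type from $g^i$ and plays $\sigma_i(\cdot,g^i)$. Let $X_i(\theta)$ be the probability that type $\theta$ of seller $i$ wins. For $\theta\in A_i$, his profit upon winning is $U(\theta,g^i)/G^i(z(\theta))>0$, where $G^i$ is the distribution of break-even scores under $g^i$. His message is a feasible deviation at $g^j$, so
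$$X_i(\theta)\le G^i(z(\theta))\frac{U(\theta,g^j)}{U(\theta,g^i)}\le\rho\,G^i(z(\theta)).$$
Under $g^i$, the variable $G^i(z(\theta))$ has mean $1/2$, and the complement of $A_i$ has probability at most $\varepsilon$. Each seller therefore wins with probability at most $\rho/2+\varepsilon<1/2$. Awards cannot be mandatory. ∎

**Proof of Theorem 3.** Below, $c$ and $C$ denote positive constants that depend only on $V$ and $\Theta$ and may change between lines. Let $K=C_1\lambda^4$ and $\varepsilon=K^{-4}$, where $C_1$ is a sufficiently large constant of the same kind. Define the rent function
$$R_z(m)=\int_{\underline z}^z\big(V(s,m)-V(z,m)\big)\,dG(s)=-\int_{\underline z}^zG(s)V_s(s,m)\,ds.$$
Then $U(\theta,g)=R_{z(\theta)}(m)$, and $\psi_z=V(z,\cdot)+R_z/G(z)$ for $z>\underline z$.

*Step 1: Information.* I claim that $O(\log(1/\varepsilon))=O(\log\lambda)$ moments let a type with marginal cost $m'$ and break-even score $z'$ compute $G(z')$, his average contract, and a function $R^+$ satisfying
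$$R_{z'}(m)\le R^+(m)\le R_{z'}(m)+\varepsilon|m-m'|^3R_{z'}(m')\quad\text{for all }m\in[\underline m,\bar m].\tag{5}$$

By analyticity, there is $r>0$ such that $V_s(s,\cdot)$ extends holomorphically to the discs of radius $2r$ around points of $[\underline m,\bar m]$, with a bound that is uniform in $s\in Z$. On these discs,
$$|R_{z'}|\le C\int_{\underline z}^{z'}G(s)\,ds\le CR_{z'}(m').$$
Each Taylor coefficient of $R_{z'}$ is a moment. The type learns $G(z')$ and the first $n\ge3$ coefficients at $m'$ and at each point of a fixed finite $r$-net of $[\underline m,\bar m]$. These determine his average contract.

He uses the expansion at $m'$ when $|m-m'|\le r$, and the expansion at the nearest net point otherwise. In both cases, Cauchy's estimates bound the error by $C2^{-n}|m-m'|^3R_{z'}(m')$, a quantity he knows. Adding this bound to the approximation gives (5) with $n=O(\log(1/\varepsilon))$.

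*Step 2: The mechanism.* Seller $i$ submits a contract $(p_i,e_i)$, a number $\alpha_i\in[0,1]$, a score $z_i\in Z$, and a piecewise continuous function $R_i^+$. He wins if $\alpha_i>\alpha_j$ and
$$\alpha_i\big(p_i-me_i-V(z_j,m)\big)\le R_j^+(m)\quad\text{for all }m\in[\underline m,\bar m].\tag{6}$$
If neither seller wins, the buyer cancels.

In the proposed equilibrium, a type with score $z$ submits his average contract, $\alpha=G(z)$, the score $z$, and the function in (5). If $z_i>z_j$, then by (1) the left side of (6) is at most
$$\int_{\underline z}^{z_i}\big(V(s,m)-V(z_j,m)\big)\,dG(s)\le R_{z_j}(m).$$
So the higher score wins and each type earns $U$. It remains to exclude deviations.

*Step 3: Geometry of the type space.* Let $I(s)=\{m\in[\underline m,\bar m]:\underline f\le V(s,m)\le\bar f\}$ be the set of marginal costs at score $s$. Both partial derivatives of $V$ are negative and bounded away from zero. Hence $I(s)$ is an interval whose endpoints are Lipschitz in $s$. Its length is positive inside $Z$ and vanishes linearly at the weakest and strongest corners of $\Theta$. The length is therefore within constant factors of $\min(s-\underline z,\bar z-s)$.

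In the coordinates $(m,z)$, any $g\in\mathcal G_\lambda$ has density between $c/\lambda$ and $C\lambda$. Thus, for scores $s\le s'$ and every $m$,
$$G(s)\le C\lambda(s-\underline z)^2,\qquad R_s(m)\le C\lambda(s-\underline z)^3,\qquad G(s')-G(s)\ge\frac{c(s'-s)^2}{\lambda}.\tag{7}$$

*Step 4: An inequality for beaten rivals.* Suppose that type $(m,f)$, with score $z$, deviates. He reports $\alpha$, wins with probability $\beta$, and earns $y$ upon winning, where $\beta y=R_z(m)+\gamma$ with $\gamma>0$. Then $0<\beta\le\alpha$. Put
$$d=\alpha-\beta,\qquad\hat z=G^{-1}(\beta),\qquad t=\hat z-\underline z>0.$$
Among rivals whose score $z'$ has $G(z')<\alpha$, those he fails to beat have mass $d$.

Write $dv=-V_s(s,m)\,ds$, with integrals oriented, and let
$$\Delta=\int_{\hat z}^z(G-\beta)\,dv\ge c|z-\hat z|^3/\lambda.$$
Since $R_z(m)=R_{\hat z}(m)+\int_{\hat z}^zG\,dv$, we have
$$y=\frac{R_{\hat z}(m)+\Delta+\gamma}{\beta}+\int_{\hat z}^zdv.$$
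Suppose that he beats a rival with coordinates $(m',z')$. Applying (5) and (6) at his own $m$ gives
$$\alpha y\le R_{z'}(m)+\alpha\int_{z'}^zdv+E,\qquad\text{where }E=\varepsilon|m-m'|^3R_{z'}(m').$$
Substitute for $y$ and subtract $R_{\hat z}(m)$ from both sides. We have $\alpha/\beta\ge1$, and (7) gives $R_{\hat z}(m)/\beta\ge c_0t/\lambda^2$ for a constant $c_0>0$. Every beaten rival therefore satisfies
$$\frac{c_0\,t\,d}{\lambda^2}+\Delta+\gamma\le\int_{z'}^{\hat z}(\alpha-G)\,dv+E.\tag{8}$$

*Step 5: The mass $d$ is small.* Suppose that a beaten rival has $t'=z'-\underline z\ge2t$. Since $G(z')<\alpha$, (7) bounds the right side of (8) by $-ct'^3/\lambda+C\varepsilon\lambda t'^3$. This is negative, which is impossible. So every beaten rival has $t'<2t$, and
$$E\le C\varepsilon\lambda t^3|m-m'|^3.\tag{9}$$

Beaten rivals have mass $\beta$, so the supremum of their scores is at least $\hat z$. As $z'$ approaches this supremum, the integral in (8) tends to a nonpositive limit. It follows that
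$$d\le C\varepsilon\lambda^3t^2.\tag{10}$$

*Step 6: Nearby rivals block the deviation.* Choose $\hat m\in I(\hat z)$ with $|m-\hat m|\le C|z-\hat z|$. Then $|m-\hat m|^3\le C\lambda\Delta$, so (9) gives
$$E\le\Delta+C\varepsilon\lambda t^3|m'-\hat m|^3.\tag{11}$$

For $0<a\le t/K$, let $\mu(a)$ be the probability of the box
$$B_a=\{(m',z'):\hat z-a\le z'<\hat z,\ |m'-\hat m|\le Ka\}.$$
Put $L=\min(t,\bar z-\hat z+a)$ and $\Lambda=\min(Ka,L)$. Then $a\le\Lambda$ and $aL\le t\Lambda/K$.

For $s\in[\hat z-a,\hat z]$, the interval $I(s)$ has length at most $CL$ and comes within $Ca\le Ka/2$ of $\hat m$. For $s$ in the lower half of this range, its length is at least $cL$. Hence
$$\mu(a)\ge ca\Lambda/\lambda,\qquad\beta-G(\hat z-a)\le C\lambda aL.\tag{12}$$

Every rival in $B_a$ has $G(z')<\alpha$. If $\mu(a)>d$, the box therefore contains a beaten rival. For that rival, (8), (11) and (12) give
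$$\frac{c_0\,t\,d}{\lambda^2}+\gamma\le C\big(ad+\lambda a^2L+\varepsilon\lambda K^3t^3a^3\big).$$
We have $ad\le t\mu(a)/K$, $a^2L\le ta\Lambda/K$, $t^3a^3\le Cta\Lambda$, and $\varepsilon K^3=1/K$. By (12) and the choice of $K$,
$$\frac{c_0\,t\,d}{\lambda^2}+\gamma\le\frac{C\lambda^2}{K}\,t\,\mu(a)\le\frac{c_0\,t\,\mu(a)}{\lambda^2}\qquad\text{whenever }\mu(a)>d.\tag{13}$$

The function $\mu$ is continuous and tends to zero as $a\to0$. By (10) and (12), $\mu(t/K)\ge ct^2/(\lambda K^2)>d$. We can thus choose values of $a$ along which $\mu(a)$ decreases to $d$. Then (13) gives $\gamma\le0$, a contradiction. ∎
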